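# The steepest slope that queries can find in a deep random ReLU neural network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide zero-bias ReLU network with He-initialized weights, input dimension $d$ and $L$ hidden layers has $\ell^2$-Lipschitz constant of order $\sqrt{d\ln(eL)}$. We ask how much of this constant can be exhibited by an algorithm that queries the network $Q\ge d$ times and then names two inputs. Let $k\ge1$ be minimal with $\binom{d+k}{k}\ge Q$. If $L\le e^d$ and the width exceeds $Q$ by a polynomial factor, we show that the steepest slope that can be found is
$$\sqrt{\min\{d\ln k+\ln Q,\ 2d\ln L\}}+O(\sqrt d).$$
A corresponding formula holds for every $\ell^p$-norm. In particular, polynomially many queries in $d$ only reveal slopes of order $\sqrt d$, whatever the depth. The bound is attained by non-adaptive function evaluations. It cannot be improved by an algorithm that knows all hidden layers and adaptively takes arbitrary linear measurements of the output layer.

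## 1 Introduction

A large Lipschitz constant is often read as a warning that a neural network can be attacked, since it guarantees two inputs between which the output changes quickly. It does not guarantee that anyone can locate them. An attacker, or an auditor who wants to demonstrate that the constant is large, must produce a pair $x\ne y$ with a large *slope*
$$\operatorname{sl}_p(x,y):=\frac{|\Phi(x)-\Phi(y)|}{\|x-y\|_p},\qquad p\in[1,\infty].$$
The Lipschitz constant $\operatorname{Lip}_p(\Phi)$ is the supremum of these slopes.

We study this search problem for zero-bias ReLU networks $\Phi:\mathbb R^d\to\mathbb R$ with $L$ hidden layers of width $N$ at He initialization. Dirksen, Finke, Geuchen, Stöger and Voigtlaender [8] proved that, if $N\gtrsim dL^6\ln(eL)$, then with high probability
$$\operatorname{Lip}_p(\Phi)\asymp\Delta_p\sqrt{d\ln(eL)},\qquad \Delta_p:=d^{\max\{0,\,1/2-1/p\}}.$$
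Two features of this formula are invisible at a fixed input, where the gradient resembles a standard Gaussian vector. One is the growth with the depth. The other is the order $\sqrt d$ for $p<2$; for $p=1$, a fixed input only gives $\sqrt{\ln d}$. Both are proved in [8] by Sudakov minoration, which does not say where the steep points lie. This suggests our question:

*How steep a slope can be found with $Q$ queries to the network?*

### 1.1 Main results

Set
$$k:=\min\Big\{j\ge1:\tbinom{d+j}{j}\ge Q\Big\},\qquad H_0:=\tfrac12(d\ln k+\ln Q),\qquad H:=\min\{H_0,\ d\ln L\}.\tag{1.1}$$
Suppose that $d$ is large, $L\le e^d$ and $d\le Q\le N/(dL\ln N)^{30}$. We prove that the steepest $\ell^p$-slope that can be found with $Q$ queries is
$$\Delta_p\big(\sqrt{2H}+O(\sqrt d)\big),\tag{1.2}$$
and that it is at least $c\Delta_p\sqrt d$; see Theorem 5.3. The constants are absolute. Table 1 lists the main regimes.

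| Budget | Steepest $\ell^2$-slope, up to $O(\sqrt d)$ |
|---|---|
| $Q=d^K$, $K\in\mathbb N$ fixed, $d$ large | $\sqrt{d\ln\min\{K,L^2\}}$ |
| $Q=\binom{d+k}{k}$, $k\le d$ | $\sqrt{d\ln\min\{k,L^2\}}$ |
| $Q\ge4^d$ | $\sqrt{\min\{d\ln d+2\ln Q,\ 2d\ln L\}}$ |

*Table 1. Special cases of (1.2).*

The two features above thus have very different costs. The order $\sqrt d$ for $p<2$ is attained with $d$ function values in polynomial time. The growth with the depth cannot be observed with polynomially many queries. A slope $t\sqrt d$ requires $k=e^{(t+O(1))^2}$, so the number of queries is *doubly exponential* in $t^2$ as long as $k\le\min\{d,L^2\}$. For $L^2\le d$ and $L\to\infty$, finding a fixed fraction $\alpha\in(0,1)$ of the Lipschitz constant takes
$$\tbinom{d+k}{k}\ \text{ queries, where }\ k=L^{2\alpha^2+o(1)}.$$

Some relation between $Q$ and $N$ is necessary for the upper bound, because $N$ linear measurements reveal the output layer. We have not optimized the exponent $30$. The results concern queries rather than running time, and they do not restrict algorithms that read every weight.

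### 1.2 Related work

1. **Lipschitz constants of random networks.** The closest work is [8], which builds on [10]. We use two of its finite-width estimates, as well as its idea of studying finite differences of step size about $1/L$ on an equator. Neither paper considers the cost of finding a steep pair. Adversarial examples near a fixed input are studied in [3], and recovery of an input from the last hidden layer in [15].

2. **Estimation and queries.** Computing the Lipschitz constant is NP-hard in the worst case [20], and it is often estimated from sampled gradients [21]. Our upper bound limits the gradients that such sampling can observe in a typical network. Query complexity has been studied for other tasks, including adversarial attacks [12] and learning shallow networks [5].

3. **Optimization of Gaussian fields.** Regret bounds under Hölder assumptions appear in [13]. In high dimension, precise results are known for gradient span algorithms [4] and for Lipschitz algorithms in spin glasses [14, 18]. A hardness threshold on trees is established in [1]. Our upper bound places no stability or span condition on the algorithm.

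4. **Techniques.** The ReLU kernel and its iterates come from [6, 7]. The link between sample size and polynomial degree is familiar from kernel regression with random design [11]. We also use majorization of Schur products [2] and the sampling argument of [9]. Our tree construction is in the spirit of [16]. Chaining for martingales is developed, with different covers, in [17].

### 1.3 Structure of the paper

Section 2 fixes the model and compares the network with its limiting kernel. Section 3 states the geometric estimate responsible for the parameter $k$. Sections 4 and 5 give the upper and lower bounds on the attainable slope. These sections contain proof sketches, and the complete proofs are in Appendices A–D.

### 1.4 Notation

The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for Hilbert space and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. All projections are orthogonal. A set is $\delta$-separated if distinct points have distance at least $\delta$, and $\mathcal N(T,s)$ is the covering number of $T$ at radius $s$.

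We use two standard volume bounds. A $\delta$-separated subset of a ball of radius $r$ in $\mathbb R^d$ has at most $(1+2r/\delta)^d$ points. A sphere of dimension $n\ge1$ and radius $r$ contains a $\delta$-separated set with at least $(cr/\delta)^n$ points.

## 2 Setting and preliminary results

### 2.1 Setting

We write the network as
$$\Phi(x)=\langle g,\phi(x)\rangle,\qquad \phi:=\operatorname{ReLU}\circ W^{(L-1)}\circ\dots\circ\operatorname{ReLU}\circ W^{(0)},$$
where $W^{(0)}\in\mathbb R^{N\times d}$, $W^{(1)},\dots,W^{(L-1)}\in\mathbb R^{N\times N}$ and $g\in\mathbb R^N$. Let $D^{(\ell)}(x)$ be the diagonal $0/1$ matrix marking the positive preactivations in layer $\ell$. The formal Jacobian
$$J(x):=D^{(L-1)}(x)W^{(L-1)}\cdots D^{(0)}(x)W^{(0)}$$
equals the derivative of $\phi$ almost everywhere. It satisfies $J(x)x=\phi(x)$ and $J(sx)=J(x)$ for $s>0$.

**Assumption 2.1.** All weights are independent, with law $\mathcal N(0,2/N)$ in the hidden layers and $g\sim\mathcal N(0,I_N)$. The dimension $d$ exceeds a sufficiently large absolute constant, $L\le e^d$, $N\ge3$, and
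$$N\ge Q\Lambda^{30},\qquad \Lambda:=dL\ln N.$$

**Definition 2.2.** A *linear-query algorithm* with budget $Q$ knows the hidden weights and has an independent random seed. It chooses $u_1,\dots,u_Q\in\mathbb R^N$ measurably and adaptively, receiving $\langle g,u_t\rangle$ after the $t$-th choice. It then outputs two distinct inputs, which need not have been queried. A *black-box algorithm* knows no weights and may only evaluate $\Phi$.

A function value, a directional derivative or a single output weight costs one linear query. A gradient costs $d$.

### 2.2 The limiting kernel

Let $\kappa(t):=\big(\sqrt{1-t^2}+(\pi-\arccos t)t\big)/\pi$, and let $q$ be its $L$-fold iterate.

**Lemma 2.3.** *On $[-1,1]$ we have $q(t)=\sum_{n\ge0}a_nt^n$, where $a_n\ge0$ and $\sum a_n=\sum na_n=1$. The derivative $q'$ is nondecreasing with values in $[0,1]$. For $v\in[0,1]$ and $m\ge1$,*
$$1-\tfrac12L\sqrt v\le q'(1-v)\le(1+L\sqrt{2v})^{-1/\pi},\qquad \sum_{n\le m}na_n\le2(\sqrt m/L)^{1/\pi}.\tag{2.1}$$

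**Proposition 2.4.** *Under Assumption 2.1 there is an event $\mathcal E$, determined by the hidden weights and of probability at least $1-e^{-d}$, on which all $x,y\in\mathbb S^{d-1}$ satisfy:*

1. $\|J(x)\|\le C$;
2. $|\langle\phi(x),\phi(y)\rangle-q(\langle x,y\rangle)|\le\Lambda^{-14}Q^{-1/2}$;
3. $\|J(x)-J(y)\|\le\Lambda^{-1}$ *if* $\|x-y\|\le2\Lambda^{-5}$.

Both statements are proved in Appendix A.

## 3 Low-rank projections of tensor powers

Let $\mu$ be a probability measure on a finite set $A$, and let $u=(u_a)_{a\in A}$ be a family in a real Hilbert space. Define
$$\mathcal C_Q(u):=\sup_{\operatorname{rank}\Pi\le Q}\ \sum_a\mu_a\|\Pi u_a\|^2,$$
where $\Pi$ runs over projections. This is the largest average variance that $Q$ fixed linear measurements can explain in the Gaussian process with covariance $\langle u_a,u_b\rangle$.

**Theorem 3.1.** *Let $\varepsilon\in(0,1/2]$ and $n\in\mathbb N$. Suppose that $A\subset\mathbb S^{d-1}$ is $n^{-1/2}$-separated and*
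$$\ln\#A\ge(1+\varepsilon)H_0+Cd\ln(1/\varepsilon).$$
*Then some probability measure on $A$ satisfies $\mathcal C_Q\big((x^{\otimes n})_{x\in A}\big)\le\varepsilon$.*

The threshold does not depend on $n$ or on the shape of $A$. This is essential, since in our application the algorithm chooses $A$.

*Proof sketch.* The difficult case is $k\ll d$. We replace the tensor powers by features of the Gaussian kernel, which factor over the coordinates. Inside $A$ we find a binary tree that branches substantially along every path. Each feature on this tree is then expanded in the $d$ branching signs. The branching makes the part of degree at most $16k$ small. The remaining part is spread over far more than $Q$ directions, which we show by inserting a complex parameter into the expansion. See Appendix B. ∎

## 4 The upper bound for adaptive algorithms

Let $P$ be the projection onto the span of the queries, and put $\widehat\Phi(x):=\langle Pg,\phi(x)\rangle$. This network is the posterior mean of $\Phi$, and it reproduces every answer the algorithm has received.

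**Theorem 4.1.** *Under Assumption 2.1, fix a linear-query algorithm with budget $Q$ and output $(x,y)$. With probability at least $1-e^{-cd}$, for all $p\in[1,\infty]$,*
$$\max\{\operatorname{Lip}_p(\widehat\Phi),\ \operatorname{sl}_p(x,y)\}\le\Delta_p\big(\sqrt{2H}+C\sqrt d\big).$$

In particular, the answers do not certify any larger lower bound on the Lipschitz constant, even indirectly.

*Proof sketch.* Cover the sphere by caps of radius $1/L$. Call a cap *$\varepsilon$-exposed* if it contains a point $x$ with a unit tangent vector $\nu$ such that $\|PJ(x)\nu\|>\varepsilon$. Theorem 3.1 bounds the number of exposed caps by roughly $e^H$.

These caps depend on $g$, so a direct union bound is not available. However, whether the next query will expose a cap is known before its answer arrives. We therefore list the caps in order of exposure and take the union bound over positions in the list. Information gained before exposure is handled in the same way at the levels $\varepsilon/2,\varepsilon/4,\dots$. See Appendix C. ∎

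## 5 The lower bound for black-box algorithms

**Theorem 5.1.** *Let Assumption 2.1 hold with $Q\ge d$, and fix $\nu\in\mathbb S^{d-1}$. There is a black-box algorithm with at most $Q$ non-adaptive queries whose output $(x,y)$ has $x-y$ parallel to $\nu$ and satisfies*
$$\operatorname{sl}_2(x,y)\ge\max\big\{\sqrt{2H}-C\sqrt d,\ c\sqrt d\big\}$$
*with probability at least $1-e^{-cd}$.*

The second term comes from an efficient algorithm.

**Proposition 5.2.** *Let Assumption 2.1 hold, fix $\nu\in\mathbb S^{d-1}$, and let $C\le m\le\min\{d,Q\}/4$ be an integer. With $4m$ non-adaptive function values and polynomially many arithmetic operations, one can find a pair with $x-y$ parallel to $\nu$ and $\operatorname{sl}_2(x,y)\ge c\sqrt m$, with probability at least $1-e^{-cm}$.*

*Proof sketch.* Consider the finite difference in direction $\nu$ as a function of its base point. For Proposition 5.2, we test how it changes in $m$ orthogonal directions and take one step according to the observed signs.

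For Theorem 5.1, we use that on a sphere of radius about $\sqrt n/L$ this function is close to a polynomial of degree $n$. It can therefore be predicted at about $n^{d/2}$ nearly independent points from about $\binom{d+n}{n}$ evaluations. We do this on as many spheres as the budget allows and select the largest prediction. See Appendix D. ∎

Choosing $\nu=(1,0,\dots,0)$ for $p\le2$ and $\nu=d^{-1/2}(1,\dots,1)$ for $p\ge2$ gives $\operatorname{sl}_p=\Delta_p\operatorname{sl}_2$. Together with Theorem 4.1, this yields our main result.

**Theorem 5.3.** *Let Assumption 2.1 hold with $Q\ge d$, and let $p\in[1,\infty]$. Each of the following holds with probability at least $1-e^{-cd}$.*

1. *Any given linear-query algorithm with budget $Q$ finds a slope of at most $\Delta_p(\sqrt{2H}+C\sqrt d)$.*
2. *A suitable non-adaptive black-box algorithm with budget $Q$ finds a slope of at least $\Delta_p\max\{\sqrt{2H}-C\sqrt d,\ c\sqrt d\}$.*

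**Remark 5.4.** To express this as a fraction of the Lipschitz constant, we use that under Assumption 2.1, with probability at least $1-e^{-cd}$,
$$\operatorname{Lip}_p(\Phi)=\Delta_p\big(\sqrt{2d\ln L}+O(\sqrt d)\big).\tag{5.1}$$
This is checked at the end of Appendix D. For large $L$ and $k\le\min\{d,L^2\}$, the attainable fraction is therefore $\sqrt{\ln k/(2\ln L)}+O(1/\sqrt{\ln L})$. ⋄

# Appendix

## A Proofs of the preliminary results

**Proof of Lemma 2.3.** We have $\kappa(0)=1/\pi$ and $\kappa'(t)=1/2+\arcsin(t)/\pi$. Hence $\kappa$ has nonnegative Taylor coefficients and $\kappa(1)=\kappa'(1)=1$. These properties pass to $q$. With $\theta_r:=\arccos\kappa^{\circ r}(t)$, the chain rule gives
$$q'(t)=\prod_{r=0}^{L-1}(1-\theta_r/\pi),$$
which lies in $[0,1]$ and is nondecreasing in $t$.

Let $t=1-v$ with $v\in(0,1]$, so that $\sqrt{2v}\le\theta_0\le\frac\pi2\sqrt v$. We have
$$\cos\theta_{r+1}-\cos\theta_r=\frac1\pi\int_0^{\theta_r}s\sin s\,ds\in\Big[0,\frac{\theta_r^3}{3\pi}\Big].$$
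Thus $\theta_r\le\theta_0$, which gives the lower bound on $q'$.

Since $\sin s\ge2s/\pi$ on $[0,\pi/2]$, the left side is at least $\theta_r(\theta_r-\theta_{r+1})/\pi$. As in [8, Lemma F.7], we get $\theta_{r+1}\ge\theta_r-\theta_r^2/3$, and hence $\theta_{r+1}^{-1}\le\theta_r^{-1}+1$. Therefore $\sum_{r<L}\theta_r\ge\ln(1+L\theta_0)$, which gives the upper bound.

Finally, take $v=1/(2m)$ and use $(1-v)^{n-1}\ge1/2$ for $n\le m$. ∎

**Proof of Proposition 2.4.** We use two facts from [8].

*(F1)* [8, Proposition F.4]. For fixed unit vectors $x,y$ and $0<\varepsilon<\ln(2)/(2L)$, we have $|\langle\phi(x),\phi(y)\rangle-q(\langle x,y\rangle)|\le8L\varepsilon$ with probability at least $1-8Le^{-c\varepsilon^2N}$.

*(F2)* [8, Lemmas E.1 and E.2]. Let $\delta\in(0,1/e)$ satisfy $\delta\ln(1/\delta)\le c/L^2$, and let
$$N\ge Cd\max\{L^3\ln(N/d),\ L^2\ln(1/\delta),\ \delta^{-1}\ln(1/\delta)\}.$$
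With probability at least $1-4Le^{-c\delta N}$, all unit vectors with $\|x-y\|\le c\delta/\sqrt{\ln(1/\delta)}$ satisfy
$$\|J(x)\|\le C,\qquad\|J(x)-J(y)\|\le CL\Big(\sqrt{\delta\ln(1/\delta)}+\sqrt{dL\ln(N/d)/N}\Big).$$
The second bound results from inserting items (1)–(3) of Lemma E.2 into the $L$-term decomposition of Lemma E.1.

Since $\Lambda$ is large, (F2) with $\delta=\Lambda^{-9/2}$ gives items 1 and 3.

For item 2, put $\eta=\Lambda^{-14}Q^{-1/2}$ and $\varepsilon=\eta/(16L)$. Then $\varepsilon^2N\ge(d\ln N)^2/256$. We can therefore apply (F1) simultaneously to the at most $(3N)^{2d}$ pairs from a $1/N$-net of the sphere. By item 1, $\phi$ is $C$-Lipschitz, so passing to arbitrary pairs costs at most $C/N\le\eta/2$. The total failure probability is at most $e^{-d}$. ∎

## B Proof of Theorem 3.1

Let $G_u:=(\sqrt{\mu_a\mu_b}\langle u_a,u_b\rangle)_{a,b}$. By Ky Fan's principle, $\mathcal C_Q(u)$ is the sum of the $Q$ largest eigenvalues of $G_u$. Equivalently,
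$$\mathcal C_Q(u)=\max\{\operatorname{Tr}(BG_u):0\preceq B\preceq I,\ \operatorname{Tr}B\le Q\}.\tag{B.1}$$

**Lemma B.1.** *For fixed $\mu$:*

(a) *$\sqrt{\mathcal C_Q}$ is a seminorm, and $\mathcal C_Q(u)\le\max_a\|u_a\|^2$.*

(b) $|\mathcal C_Q(u)-\mathcal C_Q(w)|\le\sqrt Q\,\|G_u-G_w\|_F\le\sqrt Q\max_{a,b}|\langle u_a,u_b\rangle-\langle w_a,w_b\rangle|$.

(c) *$\mathcal C_Q(\bigoplus_ju^j)\le\sum_j\mathcal C_Q(u^j)$, and $\sum_{j=0}^n\mathcal C_Q(u^j)\le\mathcal C_{(n+1)Q}(\bigoplus_ju^j)$.*

(d) *If all $w_a$ are unit vectors, then $\mathcal C_Q((u_a\otimes w_a)_a)\le\mathcal C_Q(u)$.*

*Proof.* Part (a) follows from the definition. Part (b) follows from (B.1), because $\|B\|_F^2\le Q$. For (c), use that Gram matrices add, and take direct sums of projections for the second inequality. For (d), let $E=(\langle w_a,w_b\rangle)_{a,b}$. If $B$ is feasible in (B.1), then so is the entrywise product $B\circ E$, by the Schur product theorem. Moreover, $\operatorname{Tr}(B(G_u\circ E))=\operatorname{Tr}((B\circ E)G_u)$. ∎

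**Proof of Theorem 3.1.** After rescaling $\varepsilon$, it suffices to obtain the bound $2\varepsilon$ when $\varepsilon$ is below a small absolute constant and
$$\#A\ge e^{(1+\varepsilon)H_0}\varepsilon^{-7d}.$$
Let $A_1$ be the part of $A$ in a closed orthant, chosen so that $\#A_1\ge2^{-d}\#A$. Then $A_2:=\sqrt nA_1$ is $1$-separated. For $x,y\in A_1$ and $t=\langle x,y\rangle\in[0,1]$, we have the elementary inequalities
$$0\le t^n\le e^{n(t-1)}=e^{-n\|x-y\|^2/2}\le t^n+1/n.\tag{B.2}$$

**Case 1: $k\ge\varepsilon d$.** For $z\in A_2$,
$$\sum_{z'\in A_2}e^{-\|z-z'\|^2/2}\le\sum_{j\ge0}(2j+3)^de^{-j^2/2}\le(Cd)^{d/2}.$$
Take $\mu$ uniform on $A_1$ and bound the largest eigenvalue by the largest row sum. Since $Q\le\binom{d+k}{d}\le(2ek/(\varepsilon d))^d$, we obtain
$$\mathcal C_Q(x^{\otimes n})\le\frac{Q(Cd)^{d/2}}{\#A_1}\le\frac{e^{H_0}(C/\varepsilon)^{d/2}}{\#A_1}\le\varepsilon.$$

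**Case 2: $\lambda:=d/k>1/\varepsilon$.** Here $Q\le(2e\lambda)^k\le\lambda^{2k}$. Hence $Q_1:=\lceil2Q^2/\varepsilon\rceil\le\lambda^{6k}$.

**Step 1 (Passing to the Gaussian kernel).** Put $\gamma(z):=e^{-\|z\|^2/2}\bigoplus_{j\ge0}z^{\otimes j}/\sqrt{j!}$. Then
$$\langle\gamma(z),\gamma(z')\rangle=e^{-\|z-z'\|^2/2},$$
and $\gamma$ is $1$-Lipschitz. Every measure on $A_1$ satisfies
$$\mathcal C_Q(x^{\otimes n})\le2\,\mathcal C_{Q_1}(\gamma(\sqrt nx))+\varepsilon.\tag{B.3}$$
If $n\ge Q/\varepsilon$, this follows from (B.2) and Lemma B.1(b). Otherwise $(n+1)Q\le Q_1$. We have $\gamma(\sqrt nx)=\bigoplus_j\sqrt{\pi_j}\,x^{\otimes j}$, where $(\pi_j)$ is the Poisson distribution with mean $n$. Since $\sum_{j\le n}\pi_j\ge1/2$, parts (c) and (d) give (B.3).

It remains to find a measure on $A_2$ with $\mathcal C_{Q_1}(\gamma)\le\varepsilon/2$.

**Step 2 (Localization).** Set $R^2:=9k\ln\lambda$. Suppose that $A_2$ has an $R$-separated subset with at least $\lambda^{9k}$ points. For the uniform measure on it, $\|G_\gamma\|_F^2\le2\lambda^{-9k}$. Thus $\mathcal C_{Q_1}(\gamma)\le\sqrt{2\lambda^{-3k}}\le\varepsilon/2$, and we are done.

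Otherwise $A_2$ is covered by at most $\lambda^{9k}\le e^d$ balls of radius $R$. By comparing volumes, each ball meets at most $(8\pi e)^{d/2}\le9^d$ cubes of a grid of side $R/\sqrt d$. Keep the points in the most populated cube and round them to $\sigma\mathbb Z^d$, where $\sigma:=\varepsilon/\sqrt d$. Each point moves by at most $\varepsilon/2$, so the rounding is injective.

The resulting set $B$ lies in a cube of side at most $2R/\sqrt d\le\lambda^{-1/4}$, and
$$\#B\ge(18e)^{-d}\#A\ge k^{(1+\varepsilon)d/2}\varepsilon^{-6d}.\tag{B.4}$$

**Step 3 (A binary tree).** We construct a map $Z:\{-1,1\}^d\to B$ of the form $Z_i=m_i+\xi_is_i/2$, where $m_i$ and $s_i\ge0$ depend only on $\xi_1,\dots,\xi_{i-1}$. It will satisfy, for every $\xi$,
$$\prod_{i=1}^d\frac4\varepsilon\max\{1,s_i/\sigma\}^{1+\varepsilon}\ge\#B.\tag{B.5}$$

Let $B_j$ be the slice of $B$ with first coordinate $\sigma j$, and let $B_{j_0}$ be a largest slice. Since $\sum_{j\in\mathbb Z}\max\{1,|j|\}^{-1-\varepsilon}\le4/\varepsilon$, some $j$, possibly equal to $j_0$, satisfies
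$$\#B_{j_0}\ge\#B_j\ge\frac\varepsilon4\max\{1,|j-j_0|\}^{-1-\varepsilon}\,\#B.$$
Let $Z_1$ take the values $\sigma j_0$ and $\sigma j$, and continue with the next coordinate in the selected slice. After $d$ steps a single point remains, which proves (B.5).

By (B.4) and (B.5), the geometric mean of the numbers $\max\{1,s_i/\sigma\}$ is at least $\sqrt k\,\varepsilon^{-2}$. The AM–GM inequality and Step 2 give
$$\sum_is_i^2\ge\varepsilon^2(k\varepsilon^{-4}-1)\ge\frac k{2\varepsilon^2},\qquad s_i\le\lambda^{-1/4}.\tag{B.6}$$

**Step 4 (Expansion along the tree).** Let $\xi$ be uniformly distributed. We may identify $\gamma(Z)$ with $\bigotimes_i\gamma(Z_i)$, since the inner products agree. Write $\gamma(Z_i)=\alpha_i+\xi_i\beta_i$, where $\alpha_i$ and $\beta_i$ are the half-sum and half-difference of $\gamma(m_i\pm s_i/2)$. Then $\alpha_i\perp\beta_i$, and
$$p_i:=\|\beta_i\|^2=1-\|\alpha_i\|^2=\tfrac12(1-e^{-s_i^2/2})\in[s_i^2/8,\ s_i^2/4].$$
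In the complexified space, expand
$$F(z):=\bigotimes_{i=1}^d(\alpha_i+z\xi_i\beta_i)=\sum_{j=0}^dz^jF_j,\qquad F(1)=\gamma(Z).$$
For each $\xi$ the vectors $F_j$ are orthogonal. Evaluating $\|F(z)\|^2$ at $z=2^{-1/2}$ and using (B.6) gives
$$\Big\|\sum_{j\le16k}F_j\Big\|^2\le2^{16k}\prod_i(1-p_i/2)\le2^{16k}e^{-k/(32\varepsilon^2)}\le\varepsilon^2.\tag{B.7}$$

Now let $|z|=\lambda^{1/4}$, so that $|z|^2p_i\le1$. The factor $f_i=\alpha_i+z\xi_i\beta_i$ satisfies
$$\mathbb E[f_if_i^*\mid\xi_1,\dots,\xi_{i-1}]=\alpha_i\alpha_i^*+|z|^2\beta_i\beta_i^*\preceq I.$$
Tensoring with a positive operator preserves this order. Integrating out $\xi_d,\dots,\xi_1$ in turn therefore yields $\mathbb E[F(z)F(z)^*]\preceq I$.

Consequently, $\mathbb E\|\Pi F(z)\|^2\le Q_1$ for every projection of rank at most $Q_1$. Averaging over the circle $|z|=\lambda^{1/4}$ gives $\mathbb E\|\Pi F_j\|^2\le\lambda^{6k-j/2}$. Hence
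$$\Big(\mathbb E\Big\|\Pi\sum_{j>16k}F_j\Big\|^2\Big)^{1/2}\le\sum_{j>16k}\lambda^{3k-j/4}\le\lambda^{-k}\le\varepsilon.\tag{B.8}$$

Let $\mu$ be the law of the point of $A_2$ that was rounded to $Z$. By (B.7), (B.8) and the rounding error, $\sqrt{\mathcal C_{Q_1}(\gamma)}\le5\varepsilon/2$. Thus $\mathcal C_{Q_1}(\gamma)\le\varepsilon/2$. ∎

## C Proof of Theorem 4.1

Throughout, we fix hidden weights in $\mathcal E$ and the seed of the algorithm.

### C.1 Tangent features

A *frame* is an orthonormal pair $f=(x,\nu)$ in $\mathbb R^d$. Define
$$\psi(x):=\bigoplus_n\sqrt{a_n}\,x^{\otimes n},\qquad\psi'(f):=\bigoplus_n\sqrt{a_n}\,\partial_\nu x^{\otimes n}.$$
Since $\|\partial_\nu x^{\otimes n}\|^2=n$, the vector $\psi'(f)$ has norm one. For a second frame $f'=(x',\nu')$, we claim that
$$\|\psi'(f)-\psi'(f')\|^2\le\|\nu-\nu'\|^2+3L\|x-x'\|.\tag{C.1}$$
This is immediate if $t=\langle x,x'\rangle$ is negative or equal to $1$. Otherwise,
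$$\langle\psi'(f),\psi'(f')\rangle=q'(t)\langle\nu,\nu'\rangle+q''(t)\langle\nu,x'\rangle\langle x,\nu'\rangle.$$
Here $|\langle\nu,x'\rangle\langle x,\nu'\rangle|\le2(1-t)$, and $(1-t)q''(t)\le1-q'(t)$ by convexity of $q'$ on $[0,1]$. The left side of (C.1) is thus at most $\|\nu-\nu'\|^2+6(1-q'(t))$, and (2.1) proves the claim.

Let $h:=\Lambda^{-5}$ and $x_s:=x\cos s+\nu\sin s$. Set
$$V(f):=\frac{\phi(x_h)-\phi(x)}h,\qquad U(f):=\frac{\psi(x_h)-\psi(x)}h=\frac1h\int_0^h\psi'(x_s,\dot x_s)\,ds.$$
By Proposition 2.4(3) and homogeneity, $y\mapsto\phi(y)-J(x)y$ is $\Lambda^{-1}$-Lipschitz on the ball of radius $h$ about $x$. Together with Proposition 2.4(1), (2) and (C.1), this gives
$$\begin{gathered}\|V(f)-J(x)\nu\|\le2/\Lambda,\qquad\|U(f)-\psi'(f)\|\le1/\Lambda,\\ |\langle V(f),V(f')\rangle-\langle U(f),U(f')\rangle|\le4\Lambda^{-4}Q^{-1/2}.\end{gathered}\tag{C.2}$$
It follows that $\|J(x)\nu\|\le\rho:=1+4/\Lambda$, and that
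$$\|J(x)\nu-J(x')\nu'\|\le\|\nu-\nu'\|+\sqrt{3L\|x-x'\|}+7/\Lambda.\tag{C.3}$$

### C.2 Counting exposed caps

Let $\mathcal A$ be a maximal $1/L$-separated subset of $\mathbb S^{d-1}$, so that $\#\mathcal A\le(3L)^d$. For $a\in\mathcal A$, put
$$T_a:=\{J(x)\nu:(x,\nu)\text{ is a frame},\ \|x-a\|\le1/L\}.$$

**Lemma C.1.**

(i) *$\ln\mathcal N(T_a,s)\le Cd/s$ for $0<s\le1$.*

(ii) *Let $\Pi$ have rank at most $Q$, and let $\varepsilon\in(0,1/2]$. At most $e^{H_\varepsilon}$ indices $a$ satisfy $\sup_{v\in T_a}\|\Pi v\|>\varepsilon$, where*
$$H_\varepsilon:=(1+\varepsilon)H+Cd\ln(1/\varepsilon).$$

*Proof.* (i) Suppose $s\ge21/\Lambda$. Cover the directions $\nu$ at scale $cs$ and the points $x$ at scale $cs^2/L$. By (C.3), $\mathcal N(T_a,s)\le(C/s)^{3d}$.

For smaller $s$, we count activation patterns. Once the patterns in the earlier layers are fixed, the preactivations of the next layer are $N$ linear functions of $x$. By the Sauer–Shelah lemma they produce at most $(N+1)^d$ patterns. Hence $\mathcal N(T_a,s)\le(N+1)^{dL}(C/s)^d$, and $dL\ln(N+1)\le2\Lambda\le42/s$.

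(ii) In view of the bound on $\#\mathcal A$, it suffices to prove the claim with $H_0$ in place of $H$. Set
$$\beta:=(\varepsilon^2/32)^\pi,\qquad n:=\lfloor\beta^2L^2/2\rfloor.$$
If $n=0$, then $\#\mathcal A\le(6/\beta)^d$, which suffices. Otherwise $n^{-1/2}\le2/(\beta L)$ and $\varepsilon\ge\beta\ge1/L\ge d/\Lambda$.

For each index in question, choose a frame $f_a=(x_a,\nu_a)$ in its cap with $\|\Pi J(x_a)\nu_a\|>\varepsilon$. A ball of radius $n^{-1/2}$ contains $x_a$ for at most $(C/\beta)^d$ indices. At the cost of this factor, we may keep a subfamily whose base points are $n^{-1/2}$-separated.

Let $\mu$ be any probability measure on this subfamily. By (C.2) and Lemma B.1(a), (b),
$$\sqrt{\mathcal C_Q(\psi'(f_a))}\ge\varepsilon-4/\Lambda\ge\varepsilon/2.$$
For $j>2n$, write $j=j_1+j_2$ with $j_1,j_2\ge n$. Then
$$\partial_\nu x^{\otimes j}=\partial_\nu x^{\otimes j_1}\otimes x^{\otimes j_2}+x^{\otimes j_1}\otimes\partial_\nu x^{\otimes j_2}.$$
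Parts (a) and (d) of Lemma B.1 give $\mathcal C_Q(\partial_{\nu_a}x_a^{\otimes j})\le2j\,\mathcal C_Q(x_a^{\otimes n})$. By part (c) and (2.1),
$$\frac{\varepsilon^2}4\le\sum_{j\le2n}ja_j+2\,\mathcal C_Q(x_a^{\otimes n})\le\frac{\varepsilon^2}{16}+2\,\mathcal C_Q(x_a^{\otimes n}).$$
Thus $\mathcal C_Q(x_a^{\otimes n})>\varepsilon^2/16$ for every $\mu$. Theorem 3.1, with parameter $\varepsilon^2/16$, bounds the size of the subfamily as required. ∎

### C.3 Chaining in order of exposure

Orthonormalize the queries successively to obtain $e_1,\dots,e_Q$, with $e_t=0$ for a redundant query. Let $g_t:=\langle g,e_t\rangle$, $\mathcal F_t:=\sigma(g_1,\dots,g_t)$ and $P_t:=\sum_{s\le t}e_se_s^T$. The projection $P_t$ is $\mathcal F_{t-1}$-measurable. By induction and rotation invariance, $(I-P_t)g$ has law $\mathcal N(0,I-P_t)$ given $\mathcal F_t$.

In particular, if the coefficients $b_s$ are $\mathcal F_{s-1}$-measurable and $\sum_sb_s^2\le\sigma^2$, then the exponential supermartingale gives
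$$\mathbb E\Big[\exp\Big(\sum_{s\ge t}b_sg_s\Big)\,\Big|\,\mathcal F_{t-1}\Big]\le e^{\sigma^2/2}.\tag{C.4}$$

**Step 1 (One cap).** Let $M$ be a random linear functional such that $M(v)$ is sub-gaussian with variance proxy $\|v\|^2$ for every $v$, and with proxy $\sigma^2$ for $v\in T_a$. For $0<s\le1/2$ and $u>0$, with probability at least $1-3e^{-u}$,
$$\sup_{T_a}M\le\sigma\sqrt{2u+Cd/s}+C\big(s\sqrt u+\sqrt{ds}\big).\tag{C.5}$$
Indeed, Lemma C.1(i) provides an $s$-net with at most $e^{Cd/s}$ points. A union bound over the net gives the first term. On each of the corresponding balls, Dudley's tail inequality [19, Theorem 8.1.6] bounds the oscillation by
$$C\int_0^{2s}\sqrt{d/r}\,dr+Cs\sqrt{u+Cd/s},$$
with total failure probability at most $2e^{-u}$.

**Step 2 (Levels of exposure).** Set
$$\varepsilon:=\tfrac12\sqrt{d/(d+H)},\qquad\varepsilon_j:=2^{-j}\varepsilon\quad(j\ge0),\qquad\varepsilon_{-1}:=\rho.$$
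The quantity $r_t(a):=\sup_{v\in T_a}\|P_tv\|$ is nondecreasing in $t$ and $\mathcal F_{t-1}$-measurable. Define
$$M_j^a(v):=\sum_tg_t\langle e_t,v\rangle\,\mathbf 1\{\varepsilon_j<r_t(a)\le\varepsilon_{j-1}\}.$$
For $v\in T_a$ we have $\langle Pg,v\rangle=\sum_{j\ge0}M_j^a(v)$. The squared coefficients of $M_j^a(v)$ sum to at most $\|v\|^2$, and to at most $\varepsilon_{j-1}^2$ if $v\in T_a$.

**Step 3 (Union bound).** Fix $j$. List the caps according to the first time at which $r_t(a)>\varepsilon_j$, breaking ties in a fixed order. By Lemma C.1(ii), the list always has at most $e^{H_{\varepsilon_j}}$ entries. For an unlisted cap, $M_j^a=0$.

The event that the $i$-th entry is $a$ and enters at time $t$ belongs to $\mathcal F_{t-1}$. On this event, $M_j^a$ only involves $g_t,g_{t+1},\dots$. By (C.4), we may apply (C.5) conditionally on it, with
$$\sigma=\varepsilon_{j-1},\qquad s=\varepsilon_j,\qquad u=H_{\varepsilon_j}+d+j\le(1+\varepsilon)H+Cd/\varepsilon_j.$$
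For fixed $i$, these events are disjoint as $(a,t)$ varies. The bound therefore fails for the $i$-th entry with probability at most $3e^{-u}$. Summing over $i$ and $j$ gives a failure probability of at most $\sum_j3e^{-d-j}\le5e^{-d}$.

**Step 4 (Conclusion).** Outside this exceptional event, summing over the levels gives, for all frames,
$$\langle Pg,J(x)\nu\rangle\le\rho\sqrt{2(1+\varepsilon)H+Cd/\varepsilon}+C\sum_{j\ge0}\big(\varepsilon_j\sqrt H+\sqrt{d\varepsilon_j}\big)\le\sqrt{2H}+C\sqrt d.$$
Here we used $\varepsilon H+d/\varepsilon\le C(\sqrt{dH}+d)$ and $H\le\Lambda$.

This bounds the tangential part of the gradient $J(x)^TPg$. The radial part is $\langle Pg,\phi(x)\rangle$. Since $\phi$ is $C$-Lipschitz and $\phi(0)=0$, (C.4) and Dudley's inequality bound its absolute value on the sphere by $C\sqrt d$, with probability at least $1-2e^{-d}$. Hence $\operatorname{Lip}_2(\widehat\Phi)\le\sqrt{2H}+C\sqrt d$.

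Finally, let $(x,y)$ be the output. Given $\mathcal F_Q$, the variable $\langle(I-P)g,\phi(x)-\phi(y)\rangle/\|x-y\|$ is centered Gaussian with variance at most $C$. Its absolute value is at most $\sqrt d$ with probability at least $1-2e^{-cd}$. This proves the case $p=2$. The general case follows from $\|z\|_2\le\Delta_p\|z\|_p$. ∎

## D Proofs of the lower bounds

We again fix hidden weights in $\mathcal E$. None of the query points or coefficients below depends on them.

### D.1 Finite differences

Fix $\nu\in\mathbb S^{d-1}$ and $\varepsilon\in[1/d,1/20]$. Put $E:=\mathbb S^{d-1}\cap\nu^\perp$ and $b:=\varepsilon/L$. For $x\in E$, define
$$x^\pm:=x\cos b\pm\nu\sin b,\qquad Y_x:=\frac{\phi(x^+)-\phi(x^-)}{2\sin b},\qquad X_x:=\langle g,Y_x\rangle.$$
Observing $X_x$ costs two function values, and $|X_x|=\operatorname{sl}_2(x^+,x^-)$. Proposition 2.4(2) gives
$$|\langle Y_x,Y_y\rangle-\Gamma(\langle x,y\rangle)|\le\eta:=\Lambda^{-11}Q^{-1/2},\tag{D.1}$$
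where
$$\Gamma(t):=\frac12\int_{-1}^1q'(t\cos^2b+u\sin^2b)\,du.$$
The function $\Gamma$ is nondecreasing. Its Taylor coefficients are nonnegative, because odd powers of $u$ integrate to zero. For $v\in[0,1]$, we have $\Gamma(1-v)\le q'(1-v/2)$. Also,
$$\Gamma(1)\ge q'(1-2\sin^2b),\qquad\Gamma'(1)=\cos^2b\,\frac{1-q'(1-2\sin^2b)}{2\sin^2b}.$$
Hence (2.1) yields
$$1-\varepsilon\le\Gamma(1)\le1,\qquad\Gamma'(1)\le L^2/\varepsilon,\qquad\Gamma(1-v)\le(1+L\sqrt v)^{-1/\pi}.\tag{D.2}$$

**Lemma D.1.** *Let $S\subset E$ be nonempty and $\delta$-separated, where $\delta:=2\varepsilon^{-4}/L$. With probability at least $1-e^{-d}$,*
$$\max_{x\in S}X_x\ge(1-3\varepsilon)\sqrt{2\ln\#S}-C\sqrt d.$$

*Proof.* For distinct $x,y\in S$, monotonicity and (D.2) with $v=\|x-y\|^2/4$ give $\Gamma(\langle x,y\rangle)\le\varepsilon$. Hence $\|Y_x-Y_y\|^2\ge2(1-3\varepsilon)$. Apply the Sudakov–Fernique inequality, using that the expected maximum of $n$ independent standard Gaussians is at least $\sqrt{2\ln n}-C$. Since $\|Y_x\|^2\le2$, Gaussian concentration completes the proof. ∎

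The *latitude* with pole $z\in E$ and radius $r\in(0,1]$ consists of the points
$$x(\omega):=\sqrt{1-r^2}\,z+r\omega,$$
where $\omega$ is a unit vector orthogonal to $z$ and $\nu$. It is a sphere of dimension $d-3$ within distance $2r$ of $z$. On it, $\Gamma(\langle x(\omega),x(\omega')\rangle)=K(\langle\omega,\omega'\rangle)$, where
$$K(s):=\Gamma(1-r^2+r^2s)=\sum_{j\ge0}c_js^j,\qquad c_j\ge0,\quad\sum c_j\le1,\quad\sum jc_j\le\frac{r^2L^2}\varepsilon.\tag{D.3}$$

### D.2 Proof of Proposition 5.2

Take $\varepsilon=1/20$ and a latitude of radius $r=1/(20L)$. By (D.2) and convexity of $\Gamma$ on $[0,1]$,
$$\Gamma(1-r^2)\ge0.9,\qquad\Gamma(1-L^{-2})\le2^{-1/\pi}<0.81.$$
Convexity then gives $\Gamma'(1-r^2)\ge0.09L^2$. Thus $c_1=r^2\Gamma'(1-r^2)\ge c$.

Choose orthonormal $\omega_1,\dots,\omega_m$ orthogonal to $z$ and $\nu$. The algorithm observes
$$Z_i:=X_{x(\omega_i)}-X_{x(-\omega_i)}.$$
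It sets $\xi_i:=\operatorname{sgn}Z_i$ and $\hat x:=x(m^{-1/2}\sum_i\xi_i\omega_i)$, and outputs $\hat x^\pm$.

Let $A$ be the matrix with columns $Y_{x(\omega_i)}-Y_{x(-\omega_i)}$, so that $Z=A^Tg$. By (D.1), up to entrywise errors of at most $4\eta$, we have $A^TA=\beta I$ and $A^TY_{\hat x}=\tau\xi$, where
$$\beta=2(K(1)-K(-1))\in[4c_1,4],\qquad\tau=K(m^{-1/2})-K(-m^{-1/2})\in[2c_1/\sqrt m,\ 2].$$
Each coordinate of $(A^TA)^{-1}A^TY_{\hat x}$ therefore differs from $\tau\xi_i/\beta$ by at most $Cm^{3/2}\eta\le\tau/(2\beta)$. If $\Pi$ projects onto the range of $A$, then
$$\langle g,\Pi Y_{\hat x}\rangle=Z^T(A^TA)^{-1}A^TY_{\hat x}\ge\frac\tau{2\beta}\|Z\|_1\ge\frac c{\sqrt m}\|Z\|_1.$$

The function $g\mapsto\|A^Tg\|_1$ is $C\sqrt m$-Lipschitz and has mean at least $cm$. The last expression is thus at least $c\sqrt m$ with probability at least $1-e^{-cm}$. Given $Z$, the remainder $\langle g,(I-\Pi)Y_{\hat x}\rangle$ is centered Gaussian with variance at most $2$. It removes more than half of this lower bound with probability at most $e^{-cm}$. ∎

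### D.3 Proof of Theorem 5.1

**Lemma D.2.** *Let $S$ be a nonempty finite subset of a latitude of radius $r$. Let $n\ge r^2L^2/\varepsilon^2$ be an integer, and suppose that $m:=\binom{d+n}n$ satisfies $m^4\le Q$. Put $M:=\lceil m/\varepsilon^2\rceil$. There are points $y_1,\dots,y_M\in S$, a set $S'\subset S$ with $\#S'\ge\#S/2$, and coefficients $w_i(x)$, none depending on the network, such that*
$$\Big\|Y_x-\sum_iw_i(x)Y_{y_i}\Big\|^2\le7\varepsilon\qquad(x\in S').$$

*Proof.* For $x=x(\omega)$, put $u_x:=\bigoplus_j\sqrt{c_j}\,\omega^{\otimes j}$. The components of degree at most $n$ lie in a space of dimension at most $m$. By (D.3), the others have total squared norm at most $\varepsilon$.

Let $\Sigma$ be the average of $u_xu_x^T$ over $S$. Its eigenvalues after the $m$ largest sum to at most $\varepsilon$. If $\Pi$ is its spectral projection for $[\varepsilon/m,\infty)$, the average of $\|u_x-\Pi u_x\|^2$ is therefore at most $2\varepsilon$.

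Draw the $y_i$ independently and uniformly from $S$. With $\Sigma^+$ the pseudoinverse, set
$$w_i(x):=M^{-1}\langle u_{y_i},\Sigma^+\Pi u_x\rangle,\qquad\hat u_x:=\sum_iw_i(x)u_{y_i}.$$
Then $\sum_i|w_i(x)|\le m/\varepsilon$, $\mathbb E\hat u_x=\Pi u_x$, and
$$\mathbb E\|\hat u_x-\Pi u_x\|^2\le M^{-1}\langle u_x,\Sigma^+\Pi u_x\rangle\le\varepsilon.$$
For some realization, the average of $\|u_x-\hat u_x\|^2$ is thus at most $3\varepsilon$. At least half of the points then have squared error at most $6\varepsilon$. By (D.1), replacing $u$ with $Y$ adds at most $(1+m/\varepsilon)^2\eta\le4d^2\Lambda^{-11}\le\varepsilon$. ∎

**Proof of Theorem 5.1.** Proposition 5.2 with $m=\lfloor d/4\rfloor$ attains $c\sqrt d$. It remains to attain $\sqrt{2H}-C\sqrt d$, and for this we may assume that $H/d$ exceeds a large constant. Since $Q\le(k+1)^d$, we have $H\le d\ln\min\{k+1,L\}$. Hence $k$ and $L$ are large, and $\varepsilon:=d/H$ lies in $[1/d,1/20]$.

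**Step 1 (Parameters).** Set
$$k_0:=\min\{k-1,d,L^2\},\qquad n:=\lfloor k_0/50\rfloor\ge k_0/100,\qquad r:=\varepsilon\sqrt n/L.$$
Because $1+d/k_0\ge2$, we have $m=\binom{d+n}n\le(e(1+d/n))^n\le(1+d/k_0)^{10n}$. Using also $m\ge d\ge1/\varepsilon$ and the minimality of $k$, we get
$$2M\le m^4\le(1+d/k_0)^{k_0}\le\binom{d+k_0}{k_0}\le\min\{Q,4^d\}.$$
Thus Lemma D.2 applies, and the budget covers $\lfloor Q/(2M)\rfloor\ge\max\{1,4^{-d}Q/2\}$ latitudes.

**Step 2 (Candidates).** Let $\delta$ be as in Lemma D.1. The equator $E$ contains at least $\max\{1,(c\varepsilon^4L/\sqrt n)^{d-2}\}$ poles that are $(4r+\delta)$-separated. Use as many of them as the budget allows.

On each latitude choose a nonempty $\delta$-separated set with at least $(c\varepsilon^5\sqrt n)^{d-3}$ points, and apply Lemma D.2. The union $S$ of the resulting sets $S'$ is $\delta$-separated. Since $\ln L\le d$ and $\ln k_0\le d$,
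$$\ln\#S\ge\min\{\tfrac d2\ln k_0+\ln Q,\ d\ln L\}-Cd\ln(1/\varepsilon)\ge H-Cd\ln(1/\varepsilon).$$
The last inequality is immediate if $k_0=k-1$ or $k_0=L^2$. If $k_0=d$, it follows from $Q>\binom{d+k-1}{d}\ge(k/d)^d$. After discarding points, we may also assume that $\ln\#S\le H$.

**Step 3 (Selection).** On each latitude the algorithm observes $X_{y_1},\dots,X_{y_M}$ and computes $\widehat X_x:=\sum_iw_i(x)X_{y_i}$. It outputs $\hat x^\pm$, where $\hat x$ maximizes $\widehat X$ over $S$.

By Lemma D.2 and a union bound, with probability at least $1-2e^{-d}$,
$$\max_S|X_x-\widehat X_x|\le\sqrt{14\varepsilon(H+d)}\le C\sqrt d.$$
By Lemma D.1 and $\sqrt t\ge t$ on $[0,1]$, with probability at least $1-e^{-d}$,
$$\max_SX_x\ge\big(1-C\varepsilon\ln(1/\varepsilon)\big)\sqrt{2H}-C\sqrt d\ge\sqrt{2H}-C\sqrt d.\tag{D.4}$$
Since $X_{\hat x}\ge\max_SX_x-2\max_S|X_x-\widehat X_x|$, the theorem follows. ∎

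**Proof of (5.1).** Section C.3 uses the budget only through Lemma C.1(ii). With $d\ln L$ in place of $H$, that statement holds for projections of any rank, because $\#\mathcal A\le(3L)^d$. Querying all $N$ coordinates of $g$ therefore gives the upper bound.

The lower bound is trivial if $\ln L<20$. Otherwise take $\varepsilon=1/\ln L$ and a $\delta$-separated set $S\subset E$ with $d\ln L-Cd\ln(1/\varepsilon)\le\ln\#S\le d\ln L$. Then (D.4) applies with $d\ln L$ in place of $H$. The two directions $\nu$ used for Theorem 5.3 give the claim for all $p$. ∎
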